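\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}

\title[A short proof of global stability]{A short proof of global stability
for a mass action HIV/AIDS model with PrEP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pre-exposure prophylaxis (PrEP) protects uninfected people against HIV.
Silva and Torres included it in a model with five compartments. Their main
theorem states that, for mass action incidence, strict adherence to PrEP and
no AIDS-induced deaths, the endemic equilibrium is globally asymptotically
stable when $R_0>1$. We give a short and self-contained proof. The tangent
line inequality for a convex function is integrated over one equation at a
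time. This controls the number of susceptible individuals, and a linear system
then controls the other compartments. No Lyapunov function is constructed and
no invariance principle is used. For mass action incidence, the same proof
allows PrEP default and AIDS-induced deaths. For standard incidence, it allows
PrEP default, provided that there are no AIDS-induced deaths.
\end{abstract}

\maketitle


\section{Introduction}

Antiretroviral drugs act against the spread of the human immunodeficiency
virus (HIV) in two ways. Given to infected people, they delay the acquired
immunodeficiency syndrome (AIDS) and lower infectiousness. Given to uninfected
people, as pre-exposure prophylaxis (PrEP), they prevent infection. In
\cite{ST:PrEP}, Silva and Torres combine both effects in the SICAE model. Their
main stability result \cite[Theorem~3.3]{ST:PrEP} concerns its mass action
form, with no PrEP default and no AIDS-induced deaths. It says that, if the
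basic reproduction number $R_0$ exceeds one, then the endemic equilibrium is
stable and attracts every feasible state in which the infection is present.

The proofs that we know all use Lyapunov's direct method. In \cite{ST:SICA}, a
weighted sum of Volterra functions and LaSalle's invariance principle settle
the case with no PrEP in which only one infected class transmits. In
\cite{ST:PrEP}, the same weights are used for three transmitting classes, but
the resulting function can increase along solutions (see
Remark~\ref{rem:gap}). The theorem is nevertheless true, being covered by
general results. In \cite{GLS}, Guo, Li and Shuai treat multistage models with
arbitrary transfers between the stages. They follow the graph-theoretic method
\cite{LiShuai,SvdD}, in which the weights come from Kirchhoff's matrix tree
theorem. In \cite{EM}, Earn and McCluskey give a Lyapunov function for models
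with uniform susceptibility, and in \cite{Avram} the weights are expressed
through Perron eigenvectors. In \cite{NW}, Nsuami and Witbooi prove global
stability for a related PrEP model that allows default.

Here we show that the weights can be dispensed with. We measure how far a
quantity is from its equilibrium value by a time integral. Each infected class
relaxes towards an average of what feeds it. Hence, up to a constant, the force
of infection deviates no more than the incidence. The equation for the
susceptible individuals gives the opposite inequality, with their own deviation
to spare. That deviation is therefore bounded, and the rest of the proof is
linear.

The ingredients have a history. Bounding coupling terms by differences of
values of $x-1-\ln x$ is part of the graph-theoretic method
\cite{LiShuai,SvdD}. The view of the force of infection as an average of past
incidence underlies the Lyapunov functionals of \cite{MMW} and \cite{Meehan}.
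The latter work, which uses Jensen's inequality and LaSalle's principle, is the
closest in spirit to ours. Chaining integral estimates around a feedback loop
is the small-gain idea of control theory \cite{Zames}, and the passage from an
integral bound to convergence is Barbalat's \cite{Barbalat}. Our contribution
is the short argument that results from combining them. None of these works is
needed to check it.

Section~\ref{sec:model} presents the model and its equilibria. As a preview of
the method, it also reproves the disease-free theorem of \cite{ST:PrEP}.
Section~\ref{sec:endemic} contains the proof of the main theorem, and its
extension to standard incidence when there are no AIDS-induced deaths. In
Section~\ref{sec:comparison} we compare the argument with the earlier ones.
Section~\ref{sec:conclusion} gives conclusions and states what is left open.


\section{The SICAE model for HIV/AIDS transmission}
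\label{sec:model}

The compartments of \cite{ST:PrEP} count the individuals who are susceptible
($S$), infected without AIDS symptoms ($I$), in the chronic stage under
treatment ($C$), ill with AIDS ($A$), and on PrEP ($E$). Writing $F$ for the
incidence, the model is
\begin{equation}
\label{eq:model}
\begin{cases}
\dot S = \Lambda - F - (\mu+\psi) S + \theta E,\\
\dot I = F - \xi_3 I + \omega C + \alpha A,\\
\dot C = \phi I - \xi_2 C,\\
\dot A = \rho I - \xi_1 A,\\
\dot E = \psi S - \xi_4 E,
\end{cases}
\end{equation}
where $\xi_1=\alpha+\mu+d$, $\xi_2=\omega+\mu$, $\xi_3=\rho+\phi+\mu$ and
$\xi_4=\theta+\mu$. Here $\Lambda$ is the recruitment rate, $\mu$ and $d$ are
the natural and AIDS-induced death rates, $\psi$ and $\theta$ are the rates of
PrEP uptake and default, and $\phi,\rho,\alpha,\omega$ are transfer rates
between infected classes. Put
\[
N=S+I+C+A+E, \qquad L=I+\eta_C C+\eta_A A .
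\]
The incidence is either \emph{standard}, $F=\beta SL/N$, or of \emph{mass
action} type, $F=\beta_1 SL$ with $\beta_1=\beta\mu/\Lambda$. We assume that
$\theta,d,\eta_C,\eta_A\geq0$ and that the other parameters are positive (for
$\psi=0$, see Remark~\ref{rem:zero}). The letter $K$ denotes constants that
depend only on the parameters and may change from line to line.

Initial data are nonnegative, with $N(0)>0$. Each equation consists of a
nonnegative inflow and an outflow proportional to its own variable, and
$\dot N=\Lambda-\mu N-dA$. So solutions are nonnegative, bounded and defined
for all $t\geq0$, and a compartment that is positive stays positive. Let
\[
\Gamma=\{(S,I,C,A,E)\in[0,\infty)^5 : I+C+A>0\}.
\]
A solution starting in $\Gamma$ is positive for $t>0$. Indeed, $\Lambda$ feeds
$S$, which feeds $E$, while $I$ feeds and is fed by both $C$ and $A$. The set
$\Gamma$ contains the region $\Omega_P\setminus\Omega_{P0}$ considered in
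\cite{ST:PrEP}. An equilibrium is \emph{globally asymptotically stable} in a
set if it is Lyapunov stable and attracts every solution starting there.

We use one elementary fact on linear systems, with the norm
$\|z\|=\sum_j|z_j|$.

\begin{lemma}
\label{lem:linear}
Let the matrix $B$ have nonnegative off-diagonal entries and column sums at
most $-\mu$. If $\dot z=Bz+h(t)$ with $h$ continuous, then
\[
\|z(t)\|\leq \exp(-\mu t)\|z(0)\|
+\int_0^t \exp(-\mu(t-\tau))\,\|h(\tau)\|\,d\tau .
\]
In particular, $z(t)\to0$ if $h$ is integrable or tends to zero.
\end{lemma}

\begin{proof}
For large $k$, the matrix $B+k\,\mathrm{Id}$ is nonnegative, so its norm is at
most $k-\mu$. Hence $\|\exp(tB)\|\leq\exp(-\mu t)$, and variation of constants
gives the claim.
\end{proof}


\subsection{Stability of the disease-free equilibrium}

Define
\[
S^0=\frac{\Lambda\xi_4}{\mu(\xi_4+\psi)}, \qquad
\kappa=1+\frac{\eta_C\phi}{\xi_2}+\frac{\eta_A\rho}{\xi_1}, \qquad
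\gamma=\xi_3-\frac{\omega\phi}{\xi_2}-\frac{\alpha\rho}{\xi_1}>0 .
\]
The disease-free equilibrium is $\Sigma_0=(S^0,0,0,0,\psi S^0/\xi_4)$. The next
statement is \cite[Theorem~3.2]{ST:PrEP}, where the number
$\beta\kappa/\gamma$ is written $\mathcal N/\mathcal D$. It is not used later.

\begin{theorem}
\label{thm:dfe}
For standard incidence and $\beta\kappa/\gamma<1$, the equilibrium $\Sigma_0$
is globally asymptotically stable in $[0,\infty)^5\setminus\{0\}$.
\end{theorem}

\begin{proof}
Let $Y_0=I(0)+C(0)+A(0)$ and integrate over $[0,T]$. The equations for $C$ and
$A$ give $\xi_2\int C\leq\phi\int I+Y_0$ and $\xi_1\int A\leq\rho\int I+Y_0$.
The equation for $I$ then gives $\gamma\int I\leq\int F+KY_0$. As
$F\leq\beta L$,
\[
\int F\leq\beta\kappa\int I+KY_0\leq\frac{\beta\kappa}{\gamma}\int F+KY_0 .
\]
Thus $\int_0^\infty F\leq KY_0$. Stability and convergence follow from
Lemma~\ref{lem:linear}, applied to $z=(S,I,C,A,E)-\Sigma_0$ and
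$h=(-F,F,0,0,0)$.
\end{proof}


\subsection{Existence of the endemic equilibrium}

The basic reproduction number of the mass action model is
\begin{equation}
\label{eq:R0}
R_0=\frac{\beta_1\kappa S^0}{\gamma}
=\frac{\beta\kappa}{\gamma}\cdot\frac{\xi_4}{\xi_4+\psi}.
\end{equation}
For $\theta=d=0$, this is the threshold of \cite[Theorem~3.3]{ST:PrEP}. A star
denotes the value of a quantity at the endemic equilibrium.

\begin{lemma}
\label{lem:equilibrium}
For mass action incidence and $R_0>1$, system \eqref{eq:model} has exactly one
equilibrium $\Sigma_+=(S^*,I^*,C^*,A^*,E^*)$ in $\Gamma$, and its components
are positive.
\end{lemma}

\begin{proof}
The equilibrium equations are equivalent to
\[
C=\frac{\phi I}{\xi_2},\quad A=\frac{\rho I}{\xi_1},\quad
E=\frac{\psi S}{\xi_4},\quad F=\gamma I=\Lambda-\mu(S+E).
\]
In $\Gamma$ they force $I>0$. Since $F=\beta_1\kappa SI$, their only solution
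has $S=S^0/R_0$ and $\gamma I=\Lambda(1-1/R_0)$.
\end{proof}


\section{Global stability of the endemic equilibrium}
\label{sec:endemic}

The function $g(x)=x-1-\ln x$ is convex on $(0,\infty)$, vanishes at $1$ and is
positive elsewhere. Its graph lies above its tangents:
\begin{equation}
\label{eq:tangent}
g'(x)(y-x)\leq g(y)-g(x), \qquad x,y>0 .
\end{equation}


\subsection{Mass action incidence}

Theorem~3.3 of \cite{ST:PrEP} is contained in the case $\theta=d=0$ of the
following result.

\begin{theorem}
\label{thm:main}
Consider system \eqref{eq:model} with mass action incidence and any
$\theta,d\geq0$. If $R_0>1$, then $\Sigma_+$ is globally asymptotically stable
in $\Gamma$.
\end{theorem}

\begin{proof}
States near $\Sigma_+$ are positive, and solutions starting in $\Gamma$ become
positive at once. So it suffices to consider positive initial data. Let
$s,i,c,a,e,f,\ell$ be $S,I,C,A,E,F,L$ divided by their equilibrium values. By
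the equilibrium equations, system \eqref{eq:model} reads
\begin{equation}
\label{eq:scaled}
\begin{gathered}
S^*\dot s=F^*(1-f)+\mu(S^*+E^*)(1-s)+\theta E^*(e-s),\\
I^*\dot{\imath}=F^*(f-i)+\omega C^*(c-i)+\alpha A^*(a-i),\\
\dot c=\xi_2(i-c),\qquad \dot a=\xi_1(i-a),\qquad \dot e=\xi_4(s-e).
\end{gathered}
\end{equation}
Let $\delta$ be the sum of the values of $g$ at $s(0),i(0),c(0),a(0),e(0)$. For
$T>0$ put
\[
[u]=\int_0^T g(u(t))\,dt ,
\]
and write $P\preceq Q$ for $P\leq Q+K\delta$. Recall that $K$ depends neither
on $T$ nor on the solution. Every equation of \eqref{eq:scaled} is treated in
the same way: multiply the equation for $x$ by $g'(x)$, apply
\eqref{eq:tangent} to each term, and integrate over $[0,T]$.

\smallskip
\emph{Step 1: the linear equations.} The equation for $c$ gives
\[
-\delta\leq g(c(T))-g(c(0))\leq\xi_2\bigl([i]-[c]\bigr).
\]
So $[c]\preceq[i]$. Likewise, $[a]\preceq[i]$ and $[e]\preceq[s]$. The equation
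for $i$ now gives
\[
-I^*\delta\leq F^*\bigl([f]-[i]\bigr)+\omega C^*\bigl([c]-[i]\bigr)
+\alpha A^*\bigl([a]-[i]\bigr)\preceq F^*\bigl([f]-[i]\bigr),
\]
so $[i]\preceq[f]$. Since $\ell$ is a fixed convex combination of $i$, $c$ and
$a$, and $g$ is convex,
\begin{equation}
\label{eq:loop}
[\ell]\preceq[f].
\end{equation}

\smallskip
\emph{Step 2: the equation for $s$.} Its first term also takes the form
required by \eqref{eq:tangent}, because
\begin{equation}
\label{eq:identity}
g'(s)(1-f)=\frac{(s-1)(1-f)}{s}=g'(f)\Bigl(\frac fs-f\Bigr).
\end{equation}
Therefore
\begin{equation}
\label{eq:s}
S^*g(s(T))+\mu(S^*+E^*)[s]\preceq
F^*\bigl([f/s]-[f]\bigr)+\theta E^*\bigl([e]-[s]\bigr).
\end{equation}
Mass action means that $f/s=\ell$. By Step~1, the right-hand side is at most
$K\delta$, and so
\begin{equation}
\label{eq:key}
g(s(T))+\mu\int_0^T g(s(t))\,dt\leq K\delta \qquad\text{for all } T>0 .
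\end{equation}

\smallskip
\emph{Step 3: conclusion.} As the initial state tends to $\Sigma_+$ we have
$\delta\to0$, so the first term of \eqref{eq:key} shows that
$\sup_t|S(t)-S^*|\to0$. The second term shows that $S(t)\to S^*$ along every
solution. Otherwise, since $\dot s$ is bounded, $s$ would stay a fixed distance
from $1$ on infinitely many disjoint intervals of a fixed length, and the
integral would be unbounded.

The incidence cancels in the equation for $S+I$. Hence the deviation $z$ of
$(S+I,C,A,E)$ from its equilibrium value satisfies
\[
\dot z=
\begin{pmatrix}
-\xi_3&\omega&\alpha&\theta\\
\phi&-\xi_2&0&0\\
\rho&0&-\xi_1&0\\
0&0&0&-\xi_4
\end{pmatrix}z
+(S-S^*)
\begin{pmatrix}
\xi_3-\mu-\psi\\ -\phi\\ -\rho\\ \psi
\end{pmatrix}.
\]
Lemma~\ref{lem:linear} gives $\sup_t\|z\|\leq\|z(0)\|+K\sup_t|S-S^*|$ and
$z(t)\to0$. Thus $\Sigma_+$ is stable and attracts every solution starting in
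$\Gamma$.
\end{proof}

\begin{remark}
\label{rem:zero}
The theorem remains true if some of $\psi,\phi,\rho$ vanish. The corresponding
class $X\in\{E,C,A\}$ then has $X^*=0$ and $X(t)\leq X(0)\exp(-\mu t)$, and we
leave it unscaled. It enters the formulas for $\dot s$, $\dot{\imath}$ and
$\ell$ only as a summand between $0$ and $KX(t)$. Since $g'<1$, this adds at
most $KX(0)$ to each estimate. The proof therefore stands, with $X(0)$ in place
of the corresponding term of $\delta$. Taking $\psi=0$ and $E=0$ gives the
result for the SICA model \cite[Theorem~2.6]{ST:PrEP}.
\end{remark}


\subsection{Standard incidence without AIDS-induced deaths}

In \cite{ST:PrEP}, the mass action model arises as the limit, for large times,
of the standard incidence model with $d=0$. Integral estimates tolerate
integrable errors, so we can also treat the latter model directly.

\begin{theorem}
\label{thm:standard}
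Consider system \eqref{eq:model} with standard incidence, $d=0$ and any
$\theta\geq0$. If the number $R_0$ in \eqref{eq:R0} exceeds one, then
$\Sigma_+$ is globally asymptotically stable in $\Gamma$.
\end{theorem}

\begin{proof}
For either incidence, $n=\mu N/\Lambda$ satisfies
$n(t)-1=(n(0)-1)\exp(-\mu t)$. The two incidences agree where $n=1$, so the two
models have the same equilibria. The preceding proof used the form of $F$ only
in the equality $f/s=\ell$. Now $f/s=\ell/n$, which is at most $K$ because
$L\leq KN$. Hence
\[
g(\ell/n)-g(\ell)=\frac{\ell}{n}(1-n)+\ln n\leq K|n-1| ,
\]
and $[f/s]\leq[\ell]+K|n(0)-1|$. By \eqref{eq:s} and Step~1, estimate
\eqref{eq:key} holds with $\delta+|n(0)-1|$ in place of $\delta$. Step~3
applies unchanged.
\end{proof}


\section{Comparison with Lyapunov's direct method}
\label{sec:comparison}

The usual proof has three parts. One finds weights for which the unwanted terms
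in the derivative of a sum of Volterra functions cancel. One arranges the
remaining terms into nonpositive groups. Finally, one identifies the largest
invariant set on which the derivative vanishes and applies LaSalle's principle.

The proof of Theorem~\ref{thm:main} rests on the same function $g$, but it has
none of these parts. Transitivity of $\preceq$ replaces the weights: Steps~1
and~2 use only the signs of the coefficients in \eqref{eq:scaled}, and no
relation among them. The only nonlinear identity to check is
\eqref{eq:identity}. No case of equality is examined, since Step~3 needs
information on $S$ alone. The following remarks show that the choice of weights
is a real source of difficulty, and that the brevity of the proof does not come
from the small number of compartments.

\begin{remark}
\label{rem:gap}
Up to an additive constant, the function used in \cite{ST:PrEP} for
$\theta=d=0$ is
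\[
V=S^*g(s)+I^*g(i)+\frac{\omega C^*}{\xi_2}g(c)+\frac{\alpha A^*}{\xi_1}g(a).
\]
At the feasible states with $s=e=1$, $i=a=1/2$ and $0<c<1/2$, system
\eqref{eq:scaled} gives
\[
\dot V=C^*\Bigl(\frac12-c\Bigr)
\Bigl(\beta_1\eta_CS^*-\omega\Bigl(\frac1c-2\Bigr)\Bigr).
\]
If $\eta_C>0$, this is positive for $c$ close to $1/2$. So $V$ is not a
Lyapunov function in that case, and the argument of \cite{ST:PrEP} needs
different weights.
\end{remark}

\begin{remark}
\label{rem:stages}
In the mass action model, replace $(I,C,A)$ by $x\in\R^m$, with
$\dot x=Mx+Fp$ and $L=b\cdot x$. Here $M$ satisfies the hypothesis of
Lemma~\ref{lem:linear}, $p$ is a probability vector, and $b\geq0$ is nonzero.
Suppose that there is a positive equilibrium, and put $u_j=x_j/x_j^*$ along a
positive solution. Then
\[
x_j^*\dot u_j=p_jF^*(f-u_j)+\sum_{k\neq j}M_{jk}x_k^*(u_k-u_j).
\]
Treating these equations as in Step~1 gives $-My\leq K\delta$ in each
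component, where $y_j=x_j^*([u_j]-[f])$. The matrix
$-M^{-1}=\int_0^\infty\exp(tM)\,dt$ is nonnegative, so $[u_j]\preceq[f]$ for
all $j$, and \eqref{eq:loop} follows. Step~2 is unchanged, and Step~3 applies
to $(x+Sp,E)$. Thus, for any number of stages, the positive equilibrium is
stable and attracts all positive solutions. The nonlinear incidences and
transfers allowed in \cite{GLS} are not considered here.
\end{remark}


\section{Conclusion and future work}
\label{sec:conclusion}

For the mass action SICAE model with $R_0>1$, global stability of the endemic
equilibrium reduces to the scalar estimate \eqref{eq:key}. That estimate comes
from applying one convexity inequality to each of the five equations.

Silva and Torres ask whether their theorem extends to $\theta>0$ and $d>0$.
Theorem~\ref{thm:main} shows that it does for mass action incidence, and
Theorem~\ref{thm:standard} covers $\theta>0$ for standard incidence with $d=0$.
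We do not settle the case of standard incidence with $d>0$. Inequalities
\eqref{eq:loop} and \eqref{eq:s} still hold there, but $N$ no longer satisfies
a closed equation, and a new estimate for $[f/s]-[\ell]$ would be needed.


\begin{thebibliography}{99}

\bibitem{Avram}
F. Avram, R. Adenane, A.-D. Halanay, A. Horvath and S. Z. Khong,
A Perron--Frobenius strong threshold theorem for $(A,B,P,\varphi)$ balanced
bilinear models, and the role of left and right Perron eigenvectors in
mathematical epidemiology, preprint, 2026, arXiv:2605.24629.

\bibitem{Barbalat}
I. Barbalat, Syst\`emes d'\'equations diff\'erentielles d'oscillations non
lin\'eaires, \emph{Rev. Math. Pures Appl.}, \textbf{4} (1959), 267--270.

\bibitem{EM}
D. J. D. Earn and C. C. McCluskey, Global stability of epidemic models with
uniform susceptibility, \emph{Proc. Natl. Acad. Sci. U.S.A.}, \textbf{122}
(2025), e2510156122.

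\bibitem{GLS}
H. Guo, M. Y. Li and Z. Shuai, Global dynamics of a general class of multistage
models for infectious diseases, \emph{SIAM J. Appl. Math.}, \textbf{72} (2012),
261--279.

\bibitem{LiShuai}
M. Y. Li and Z. Shuai, Global-stability problem for coupled systems of
differential equations on networks, \emph{J. Differential Equations},
\textbf{248} (2010), 1--20.

\bibitem{MMW}
P. Magal, C. C. McCluskey and G. F. Webb, Lyapunov functional and global
asymptotic stability for an infection-age model, \emph{Appl. Anal.},
\textbf{89} (2010), 1109--1140.

\bibitem{Meehan}
M. T. Meehan, D. G. Cocks, J. M\"uller and E. S. McBryde, Global stability
properties of renewal epidemic models, 2017, arXiv:1707.03489.

\bibitem{NW}
M. U. Nsuami and P. J. Witbooi, A model of HIV/AIDS population dynamics
including ARV treatment and pre-exposure prophylaxis, \emph{Adv. Difference
Equ.}, \textbf{2018} (2018), Article 11.

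\bibitem{SvdD}
Z. Shuai and P. van den Driessche, Global stability of infectious disease
models using Lyapunov functions, \emph{SIAM J. Appl. Math.}, \textbf{73}
(2013), 1513--1532.

\bibitem{ST:SICA}
C. J. Silva and D. F. M. Torres, A SICA compartmental model in epidemiology
with application to HIV/AIDS in Cape Verde, \emph{Ecological Complexity},
\textbf{30} (2017), 70--75, arXiv:1612.00732.

\bibitem{ST:PrEP}
C. J. Silva and D. F. M. Torres, Modeling and optimal control of HIV/AIDS
prevention through PrEP, 2017, arXiv:1703.06446.

\bibitem{Zames}
G. Zames, On the input-output stability of time-varying nonlinear feedback
systems, Part~I, \emph{IEEE Trans. Automat. Control}, \textbf{11} (1966),
228--238.

\end{thebibliography}

\end{document}
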